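\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\odd}{odd}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
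\newcommand{\cO}{\mathcal O}

\title{Quantum Advantage for Gibbs Sampling of Bounded-Degree Spin Glasses,\\
Assuming Hardness of Optimal Polynomial Intersection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a conditional superpolynomial quantum advantage for Gibbs sampling of
classical Ising spin glasses with bounded degree, constant temperature, and
independent uniform $\pm1$ couplings. The hypergraphs are specially constructed
and depend on the temperature. The quantum algorithm is Decoded Quantum
Interferometry (DQI), and the assumption is a nearly exponential classical lower
bound for low-rate Optimal Polynomial Intersection (OPI) over binary fields.
If OPI with uniformly random target sets is hard, then at every sufficiently low
constant temperature DQI samples $N$ spins in time $\exp(N^{0.1})$, while
classical algorithms cannot do so in time $\exp(N^{0.49})$. After padding, this
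separates quantum from classical polynomial time. If OPI with random hyperplane
targets is hard, then at every constant temperature DQI takes quasipolynomial
time and classical algorithms need time $\exp(N/\polylog N)$.
Both results come from an unconditional sparsification theorem. It shows that a
bounded-degree spin glass with random signs can enforce the gates of any shallow
XOR circuit, up to an ambiguity of far less than one bit per gate.
\end{abstract}

\tableofcontents

\section{Introduction}

Decoded Quantum Interferometry (DQI)~\cite{JSW25} turns a decoder for a linear
code into an algorithm for the dual optimization problem. Its best evidence of
quantum advantage comes from Optimal Polynomial Intersection (OPI), a dense
algebraic problem for which the known classical attacks take exponential
time~\cite{JSW25,KSG25}. Much effort has gone into finding a comparable advantage
for sparse Max-XORSAT with a random right-hand side, that is, for diluted Ising
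spin glasses.

The outcome so far has been a series of ties. Zhou, Shutty, Sellke and
Jordan~\cite{ZSSJ26} showed that DQI is a Gibbs sampler and that it can operate in
the shattered phase, where stable algorithms fail. They also found a classical
sampler, based on Prange's algorithm, with the same threshold. The decoders
of~\cite{CT23,SMR26} are likewise matched by classical linear algebra. On random
regular instances, quantum belief propagation stops exactly at the reconstruction
threshold~\cite{JNZ26,ACF26}, and no local decoder goes further~\cite{ACF26}.
Classical annealing provably reaches that threshold in related
models~\cite{GSZ26}. The third open question of~\cite{ZSSJ26} asks for any ensemble
of Hamiltonians on which DQI samples beyond all known classical algorithms. In view
of the ties, one might suspect a general obstruction: perhaps, at bounded degree
and constant temperature, every good quantum decoder has a classical counterpart.

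We show that no such principle holds unless OPI has unexpectedly fast classical
algorithms. We construct bounded-degree hypergraphs on which DQI samples the Gibbs
measure for uniformly random couplings, and we prove that a classical sampler would
solve random instances of OPI (Theorems~\ref{thm:sets} and~\ref{thm:trace}). This
answers the question of~\cite{ZSSJ26} conditionally, within the class of
Hamiltonians to which their reduction applies. To our knowledge it is the first
reduction-based evidence of quantum advantage for bounded-degree Ising models with
independent random signs.

Earlier separations concern different settings. Constant-temperature Gibbs states
of certain \emph{quantum} Hamiltonians are easy to prepare and, under complexity
assumptions, hard to sample classically~\cite{BCL24,RW24}. The separation
of~\cite{YZ22} is relative to an oracle. If one may choose the whole instance, one
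can write a cryptographic puzzle into it, as in~\cite{PUW24}. Here only the
hypergraph may be chosen.

That restriction is the source of the difficulty. A Reed--Solomon encoder is a
circuit of XOR gates, and each gate can be written as a three-spin clause. At
constant temperature, however, a constant fraction of these clauses is violated,
which destroys the code. The usual remedy is redundancy, but redundant clauses with
random signs contradict each other.

We resolve this by \emph{masking}. Each redundant clause is multiplied by a few
spins of an auxiliary random $k$-spin glass, which is tuned to lie just below its
condensation threshold. Because it is below the threshold, random signs are
statistically indistinguishable from planted ones, and the auxiliary spins absorb
the frustration. Because it is close to the threshold, the auxiliary system has few
clusters, and a reduction can afford to guess which one the sampler will choose.
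Within that cluster the redundant clauses act as a ferromagnet. The auxiliary spins
still have extensive thermal entropy, as they must at bounded degree, but the
ferromagnet corrects the resulting errors.

Several ingredients have familiar origins. Wires are encoded as in von Neumann's
multiplexing~\cite{vN56}. Masking is related to wiretap coding~\cite{Wyn75}, quiet
planting~\cite{ACO08} and all-or-nothing transitions in inference~\cite{RXZ19}, and
it uses layered random graphs in the style of Gallager~\cite{Gal63}. Our decoders
rest on Renes's channel duality~\cite{Ren18}, and our correlation bound on
disagreement percolation~\cite{vdB93}.

\section{Main Results}
\label{sec:results}

The rows of a matrix $B\in\FF_2^{M\times N}$ are called clauses. For a clause $a$
and $z\in\{\pm1\}^N$, write $z_a=\prod_{i:B_{ai}=1}z_i$. The Gibbs measure with
couplings $J\in\{\pm1\}^M$ is
\[
 \mu_{B,J}(z)\propto\exp\Big(\beta\sum_aJ_az_a\Big)
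 \propto\prod_a(1+\theta J_az_a),\qquad\theta=\tanh\beta .
\]
Throughout, $\beta\in(0,\infty)$ is a constant, and we take $\theta$ rational so
that our constructions can use exact arithmetic. We call $B$ \emph{$\Delta$-sparse}
if every row and every column has at most $\Delta$ ones.

\begin{definition}[Sampling error]
An algorithm with output law $\cA(J)$ \emph{samples $B$ with error $\eps$} if
$\EE_J\,d_{\rm TV}(\cA(J),\mu_{B,J})\le\eps$ for uniformly random $J$.
\end{definition}

Let $q=2^b$. An OPI instance assigns a set $A_\alpha\subseteq\FF_q$ to every
$\alpha\in\FF_q$. The \emph{agreement} of a polynomial $P$ is the fraction of
$\alpha$ with $P(\alpha)\in A_\alpha$. We say that an algorithm \emph{solves} a
distributional problem if it succeeds with probability at least $1/2$ for all large
$q$. Lower bounds on samplers likewise concern algorithms that work for all large
$q$.

\begin{conjecture}[OPI with random sets]
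\label{conj:sets}
There is $\kappa\in(0,10^{-3}]$ for which no classical randomized algorithm solves
the following problem in time $\exp(q^{1-3\kappa})$. Given independent uniformly
random subsets $A_\alpha$, find a polynomial of degree less than $q^{1-2\kappa}$
with agreement at least $\frac12+q^{-5\kappa/4}$.
\end{conjecture}

At this degree, DQI reaches agreement $\frac12+\Theta(q^{-\kappa})$ in polynomial
time. Prange's algorithm reaches $\frac12+\Theta(q^{-2\kappa})$, and needs
$\exp(\Theta(q^{1-5\kappa/2}))$ repetitions to meet the target.

\begin{theorem}[Advantage from OPI with random sets]
\label{thm:sets}
For each $\kappa\in(0,10^{-3}]$ there is $\beta_0$ such that, for each
$\beta\ge\beta_0$, there are a constant $\Delta$ and $\Delta$-sparse matrices $B_q$
with $q^2\le N\le q^{2+2\kappa}$ spins that satisfy the following for large $q$.
\begin{enumerate}[label=(\alph*)]
\item $B_q$ can be constructed deterministically in time $\exp(N^{100\kappa})$, and
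DQI samples it with error $o(1)$ in the same time.
\item A classical algorithm that samples $B_q$ with error $1/4$ in time $t$ yields a
classical algorithm that solves the problem in Conjecture~\ref{conj:sets} in time
$t\cdot\exp(O(q^{1-4\kappa}\log q))$.
\end{enumerate}
If Conjecture~\ref{conj:sets} holds for this $\kappa$, then no classical algorithm
samples $B_q$ with error $1/4$ in time $\exp(N^{0.49})$.
\end{theorem}

Adding $\exp(N^{100\kappa})$ isolated spins gives a statement about polynomial time.

\begin{corollary}
Assume Conjecture~\ref{conj:sets}. For each sufficiently large $\beta$ there is a
polynomial-time constructible family of $O(1)$-sparse matrices that DQI samples with
error $o(1)$ in polynomial time, and that no classical polynomial-time algorithm
samples with error $1/4$.
\end{corollary}

A more structured case of OPI gives a wider gap, at every temperature. Let
$\Tr:\FF_q\to\FF_2$ be the trace.

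\begin{conjecture}[OPI with random hyperplanes]
\label{conj:trace}
There is a constant $C$ for which no classical randomized algorithm solves the
following problem in time $\exp(q/b^C)$. Given sets
$A_\alpha=\{x:(-1)^{\Tr x}=V_\alpha\}$, with independent uniform signs $V_\alpha$,
find a polynomial of degree less than $q/b^4$ with agreement at least
$\frac12+b^{-5/2}$.
\end{conjecture}

Here Gaussian elimination over $\FF_2$ reaches $\frac12+O(b^{-3})$, while DQI
reaches $\frac12+\Theta(b^{-2})$.

\begin{theorem}[Advantage from OPI with random hyperplanes]
\label{thm:trace}
Assume Conjecture~\ref{conj:trace}. For each $\beta>0$ there are constants
$\Delta,C'$ and $\Delta$-sparse matrices $B_q$ with $q\le N\le q\polylog q$ spins
such that $B_q$ can be constructed, and sampled by DQI with error $o(1)$, in time
$\exp(\polylog N)$. No classical algorithm samples $B_q$ with error $1/4$ in time
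$\exp(N/(\log N)^{C'})$.
\end{theorem}

\begin{remark}[The assumptions]
Exponential hardness of OPI over binary fields is the premise of~\cite{KSG25}, but
the target sets and parameters above are our own choices.
Conjecture~\ref{conj:sets} can be related to the more familiar case of a constant
rate $R<1$. Interpolate through $Rq-q^{1-2\kappa}$ random points, and fill those
points with fresh random sets. What remains is a uniformly random low-rate instance.
A refutation of the conjecture would therefore exceed Prange's agreement $(1+R)/2$
by $\Omega(q^{-5\kappa/4})$, superpolynomially faster than repeating Prange's
algorithm does.
\end{remark}

Both theorems follow from a general result that has no computational assumption. It
applies to spin glasses in which some spins are tied together by a noiseless circuit.
For $d\in\FF_2^M$, put
\begin{equation}
\label{eq:psi}
 \ket{\psi_d}=\bigotimes_{a}\Big(\sqrt{\tfrac{1+\theta}2}\ket0
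 +(-1)^{d_a}\sqrt{\tfrac{1-\theta}2}\ket1\Big).
\end{equation}
Up to Hadamard gates, these are the states of the quantum decoding problem
in~\cite{ZSSJ26}. The letter $\xi$ always denotes independent signs of mean $\theta$.

\begin{definition}[Wired system]
A \emph{wired system} consists of a circuit with $S$ wires and depth $h\ge1$, a set
of wires called terminals, a set of $n_0$ free spins, and a list $B_0$ of clauses on
the terminals and free spins. Each wire carries a sign, is either an input or the
product of at most two earlier wires, and feeds at most two wires. Let $c(u)$ be the
vector of terminal values on input $u$.

The \emph{dual code} consists of the sets $d$ of clauses whose product equals $1$ at
$(c(u),y)$ for all inputs $u$ and all free spins $y$. A \emph{decoder} is a quantum
circuit that identifies each such $d$ from $\ket{\psi_d}$ with probability $1-o(1)$.

An \emph{$\eps$-planted law} is a law of $(u,v)$ of the following form. Take
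$u,y,\xi,e$ independent, where $u,y$ are uniform and $e$ is a sign vector on the
terminals with $\PP(e_i=-1)\le\eps$ for each $i$. Set $w=(c(u)e,y)$ and
$v_a=\xi_aw_a$ for $a\in B_0$.
\end{definition}

\begin{theorem}[Sparsification]
\label{thm:sparse}
Fix $\beta,\eps>0$ and $\Delta_0$. There are constants $\Delta,C$ with the following
property. Take a sequence of wired systems with $S\to\infty$, with
$\Delta_0$-sparse $B_0$, and with decoders of size $Q$. Let $s\ge(\ln S)^2$ be an odd
integer and put
\[
 F=C(S/s+hs^{11}).
\]
In time $\poly(S,n_0)e^{Cs^{28}}$ one can construct a $\Delta$-sparse matrix $B$
with $n_0\le N\le n_0+C(Ss^4+hs^{16})$ spins such that, for large $S$:
\begin{enumerate}[label=(\alph*)]
\item DQI samples $B$ with error $o(1)$ in time $\poly(N,Q)e^{Cs^{28}}$.
\item There is an $\eps$-planted law $\PP_*$ with the following property. Using one
call to any algorithm that samples $B$ with error $1/4$, and $\poly(N)$ further
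classical steps, one can map a uniformly random $v$ to an input $u$ such that
\begin{equation}
\label{eq:dominate}
 \EE f(u,v)\ge2^{-F}\big(\EE_*f(u,v)-0.27\big)
 \qquad\text{for every $f$ with values in $[0,1]$.}
\end{equation}
\end{enumerate}
\end{theorem}

Thus a sampler for $B$ finds, with probability about $2^{-F}$, an input that looks
planted in a random instance of the wired system. This is useful whenever $F$ is
smaller than the classical hardness exponent of that system.

The limitations of these results suggest three questions.
\begin{enumerate}
\item Can the decoder run in polynomial time without padding? Ours uses brute force
on blocks of $\poly(s)$ qubits.
\item Can one hypergraph give an advantage throughout an interval of temperatures?
We prove hardness only at the value of $\beta$ used in the construction.
\item Is there an advantage on unstructured hypergraphs? Our results make no claim
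about the Erd\H{o}s--R\'enyi or random regular ensembles.
\end{enumerate}

\section{Quantum Decoding and the Planted Model}

We use DQI through the following result.

\begin{theorem}[{\cite[Theorem~2.4]{ZSSJ26}}, based on \cite{SMR26}]
\label{thm:dqi}
Suppose a quantum circuit identifies a uniformly random $d\in\ker B^T$ from
$\ket{\psi_d}$ with probability at least $1-\delta$. Then, for any
$\eps\ge\sqrt\delta$, DQI samples $\mu_{B,J}$ to total variation distance $\eps$
with probability at least $1-\sqrt\delta/\eps$ over uniform $J$. Its cost is
polynomial in the size of $B$ and of the circuit.
\end{theorem}

In the \emph{planted model}, $z$ is uniform and $J_a=\xi_az_a$. The conditional law
of $z$ given $J$ is then $\mu_{B,J}$. The next lemma says that decoding amounts to
uniformity of the planted signs. It is a form of the duality in~\cite{Ren18}; see
also~\cite{CT23,ACF26}. We need a conditional version, so we give the proof.

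\begin{lemma}
\label{lem:dual}
Split the $M$ clauses of $B$ into two parts. Write $J=(J^1,J^2)$ for the planted
signs and $d=(d^1,d^2)$.
\begin{enumerate}[label=(\alph*)]
\item If $J$ is within total variation distance $\eps$ of $(J^1,\text{uniform})$,
then for every $d\in\FF_2^M$ one can recover $d^2$ from $\ket{\psi_d}$ and $B^Td$
with probability at least $1-2\eps$. This takes $2^{O(M)}$ gates, up to an
additional error $2^{-M}$.
\item If some measurement identifies a uniform $d\in\ker B^T$ with probability
$1-\delta$, then $J$ is within total variation distance $\sqrt\delta$ of uniform.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D=\ker B^T$. By applying Pauli $Z$ operators along a vector with the given
syndrome, we may assume $d\in D$. View $\xi$ as a vector in $\FF_2^M$, and let
$p(\sigma)$ be the law of its class $\sigma$ modulo the image of $B$. The planted
$J$ is uniform on this class. Grouping the terms of \eqref{eq:psi} by class gives
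\[
 \ket{\psi_d}=\sum_\sigma\sqrt{p(\sigma)}\,(-1)^{d\cdot\sigma}\ket{\phi_\sigma}
\]
with orthonormal vectors $\ket{\phi_\sigma}$ that do not depend on $d$.

(a) Let $D_1=\{d\in D:d^2=0\}$ and $n=|D/D_1|$. Let $\sigma_1$ be the analogous class
for the first part of the clauses. Exactly $n$ classes $\sigma$ lie over each
$\sigma_1$. The vectors
$n^{-1/2}\sum_{\sigma\text{ over }\sigma_1}(-1)^{d\cdot\sigma}\ket{\phi_\sigma}$,
indexed by $\sigma_1$ and by representatives $d$ of $D/D_1$, are orthonormal.
Measuring in a basis that contains them returns the correct class of $d$ with
probability
\[
 \EE_{\sigma_1}\Big(\sum_\sigma\sqrt{p(\sigma\mid\sigma_1)/n}\Big)^2
 \ge\EE_{\sigma_1}\big(1-d_{\rm TV}(p(\cdot\mid\sigma_1),\text{uniform})\big)^2
 \ge1-2\eps .
\]
The gate count is that of general unitary synthesis.

(b) Put $\Lambda=\sum_\sigma\sqrt{p(\sigma)}\ket{\phi_\sigma}\bra{\phi_\sigma}$. By
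Cauchy--Schwarz, $\ket{\psi_d}\bra{\psi_d}\preceq(\operatorname{tr}\Lambda)\Lambda$.
So every measurement succeeds with probability at most
$(\operatorname{tr}\Lambda)^2/|D|\le1-d_{\rm TV}(p,\text{uniform})^2$.
\end{proof}

\section{Masking at the Condensation Threshold}
\label{sec:mask}

\paragraph{Parameters.}
Entropies are in nats, and $\mathsf h$ is the binary entropy. Choose an integer $A$
with $A(\ln2-\mathsf h(\frac{1+\theta}2))\ge2$. Put $c_\beta=(1-\sech\beta)/12$, and
choose $\sigma_0\in(0,\frac12)$ with
$\mathsf h(\sigma_0)+\beta\sigma_0\le c_\beta/2$. Then take an odd constant $k$ that
is sufficiently large in terms of $\beta$ and $\eps$. Finally let $s\to\infty$ and
put $g=s^{11}$. A quantity is \emph{negligible} if it is $O(e^{-cs})$ for a constant
$c>0$.

\subsection{The Masking Lemma}

Let $t\in\{\pm1\}^T$ be a random vector of \emph{tests}, with
$s^{11}\le T\le s^{17}$. Let $W$ be side information about $t$, and let $W'$ be a
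function of $W$. Introduce $n=kT$ uniform \emph{mask spins} $x$, independent of
$(t,W)$.

A \emph{layout} is a list of $Ak+1$ partitions of the mask spins, each into $T$
ordered blocks of size $k$. Each block $a$ defines a clause. In the first partition
its value is $t_ax_a$, and we call it a test clause. In the other partitions its
value is $x_a$, and we call it pure. Each mask spin lies in exactly one test clause.
Order the clauses partition by partition, and let $J_a$ be the value of clause $a$
times $\xi_a$. For the first $M$ clauses, define
\[
 Z_M(W)=2^M\,\PP(J_{\le M}\mid W),\qquad
 \mathsf D_M(W)=\EE\ln Z_M(W)=M\ln2-H(J_{\le M}\mid W).
\]

\begin{lemma}[Masking]
\label{lem:mask}
Assume the following.
\begin{enumerate}[label=(H\arabic*)]
\item For every layout and every $M$, both $\ln Z_M(W)$ and $\ln Z_M(W')$ are within
$g/4$ of their means, except with negligible probability.
\item $I(t;W\mid W')\le g/4$.
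\end{enumerate}
Then there are a layout, a number $M$, and a set of $O(g)$ \emph{withheld} clauses
among the first $M$ with the properties below. Write $J^+=J_{\le M}$, and let $J$ be
$J^+$ with the withheld signs removed.
\begin{enumerate}[label=(M\arabic*)]
\item $(J,W)$ is within negligible total variation distance of $(\text{uniform},W)$.
\item A conditionally independent copy of $x$ given $(J^+,W')$ differs from $x$ in
at most $n/k^2$ places, except with negligible probability.
\item Every set $X$ of at most $n/k^2$ mask spins has odd intersection with at least
$k|X|/6$ pure clauses among the first $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $M_0=\lfloor k/2\rfloor T\le n/2$. The first $M_0$ clauses include $\ell\ge k/3$
pure partitions. Let $\odd(X)$ count the clauses in these partitions that have odd
intersection with $X$. Steps 1--3 establish properties of a uniformly random layout.

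\emph{Step 1: expansion.} Fix $X$ of density $\sigma\le k^{-2}$. In each of the
$\ell$ partitions, expose the positions of its elements one at a time. An element
joins a block that already meets $X$ with conditional probability at most $2k\sigma$.
The probability of at least $\ell|X|/4$ such collisions is at most
\[
 2^{\ell|X|}(2k\sigma)^{\ell|X|/4}\le\sigma^{\ell|X|/16}.
\]
With fewer collisions, $\odd(X)\ge\ell|X|/2\ge k|X|/6$. There are at most
$(e/\sigma)^{|X|}$ sets of this size. So with probability $1-o(1)$, (M3) holds for all
$M\ge M_0$.

Call a set of clauses \emph{even} if it covers every mask spin an even number of
times. When the $kj$ slots of $j$ clauses are exposed, evenness requires at least
$kj/2$ of them to repeat an earlier spin. For $kj\le n/2$, the expected number of even
sets of size $j$ is therefore at most
\[
 \big(e(A+1)n/j\big)^j\,2^{kj}\,(2kj/n)^{kj/2}.
\]
Hence there is a constant $\gamma>0$ such that, with probability $1-o(1)$, every
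nonempty even set has at least $\gamma n$ clauses.

\emph{Step 2: distant configurations.} We use a standard comparison. A uniformly
permuted sign vector with mean $R$ is an i.i.d.\ vector with mean $R$, conditioned on
an event of probability at least $1/(n+1)$. For nonnegative functions we may thus
treat all slots as independent, at the cost of a factor $(n+1)^{Ak+1}=\poly(n)$.

Let $t'$ be a conditionally independent copy of $t$ given the side information, let
$x'$ be uniform, and set $t_a=t'_a=1$ on pure clauses. Then $Z_M$ is the average of
$\prod_{a\le M}(1+\theta J_at'_ax'_a)$ over $(t',x')$. Averaging this product over
$\xi$ gives $\prod_{a\le M}(1+\theta^2t_at'_ax_ax'_a)$. The overlap $x\cdot x'/n$
equals $R$ with probability at most $e^{-nR^2/2}$. So, averaged over layouts, overlap
$R$ contributes at most
\[
 \poly(n)\exp\big(-nR^2/2+M|R|^k\big)
\]
to $\EE Z_M$. If $R<0$, we may replace $M$ by $T$ in this bound, because $k$ is odd
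and the pure factors are then at most $1$.

It follows that $\EE Z_{M_0}(W)\le\poly(n)$ on average. Let $Z_M^{\rm far}$ be the
part of $Z_M(W')$ with $R\le1-2\sigma_0$. Since
$(A+1)(1-2\sigma_0)^{k-2}\le\frac12$, we also have
$\sum_M\EE Z_M^{\rm far}\le\poly(n)$ on average.

\emph{Step 3: intermediate configurations.} Define
\[
 \Xi=\sum_{X:\;k^{-2}<|X|/n\le\sigma_0}e^{\beta|X|}(\sech\beta)^{\odd(X)}.
\]
With independent slots, a clause has odd intersection with a set of density $\sigma$
with probability $(1-(1-2\sigma)^k)/2\ge\min(k\sigma,1)/4$. There are at least $n/3$
relevant clauses. So density $\sigma$ contributes on average at most
\[
 \poly(n)\exp\big(n[\mathsf h(\sigma)+\beta\sigma-c_\beta\min(k\sigma,1)]\big).
\]
For $\sigma\ge1/k$, the bracket is at most $-c_\beta/2$. For $k^{-2}<\sigma<1/k$, it is
at most $\sigma(1+2\ln k+\beta-c_\beta k)<0$. Thus $\Xi$ has mean $e^{-\Omega(n)}$.

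By Markov's inequality we can fix a layout that satisfies the conclusions of
Steps 1--3.

\emph{Step 4: tuning.} Jensen's inequality gives $\mathsf D_{M_0}(W)=O(\log n)<g$.
When all clauses are present, the $An$ pure ones alone give
$\mathsf D_M(W)\ge2n-n\ln2\ge g$. Each added clause increases $\mathsf D_M(W)$ by at
most $\ln2$. So we can choose $M\ge M_0$ with $g\le\mathsf D_M(W)\le g+1$.

\emph{Step 5: proof of (M2).} By data processing and (H2),
\[
 \mathsf D_M(W')=\mathsf D_M(W)-I(J^+;W\mid W')\ge3g/4.
\]
Except with negligible probability, (H1) gives $Z_M(W')\ge e^{g/2}$, and Markov's
inequality gives $Z_M^{\rm far}\le e^{g/4}$. Their ratio is the posterior probability
of differing from $x$ in at least $\sigma_0n$ places, which is therefore negligible.

Now suppose the posterior sample differs from $x$ exactly on $X$. Compare its weight
with that of the configuration obtained by flipping $X$ back. The ratio is at most
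\begin{equation}
\label{eq:switch}
 e^{2\beta|X|}\prod_{a\text{ pure},\;|a\cap X|\text{ odd}}e^{-2\beta\xi_a},
\end{equation}
since at most $|X|$ test clauses change. The posterior probability of this event is
at most \eqref{eq:switch} and at most $1$, hence at most the square root of
\eqref{eq:switch}. As $\EE e^{-\beta\xi_a}=\sech\beta$, the intermediate distances have
total probability at most $\Xi$.

\emph{Step 6: proof of (M1).} Regard $Z=Z_M(W)$ as a density with respect to uniform
signs and the law of $W$. It is invariant under multiplying $J^+$ by $(x'_a)_a$, for
any $x'$. So is $\widetilde Z=Z\,\mathbf 1\{Z\le e^{2g}\}$. Hence the Fourier expansion
of $\widetilde Z$ in $J^+$ is supported on even sets. By (H1),
$\|Z-\widetilde Z\|_1$ is negligible, and clearly $\|\widetilde Z\|_2^2\le e^{2g}$.

Withhold $\lceil3(A+1)g/\gamma\rceil$ independently chosen uniform clauses. Averaging
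over their signs removes every Fourier term that involves one of them. A nonempty even
set survives with probability at most $e^{-3g}$. For some choice, then, the surviving
nonconstant terms have squared norm at most $e^{-g}$. This proves (M1).
\end{proof}

\subsection{Local Fluctuations}

Join two spins if they share a clause, including withheld clauses. Within each masked
system below, this graph has maximum degree at most $k^3$. Put
\[
 \rho=e^\beta(\sech\beta)^{k/7},\qquad\eps_k=2ek^3\rho .
\]
Both are exponentially small in $k$.

\begin{lemma}
\label{lem:peierls}
Let $E$ be a random vertex set in a graph of maximum degree at most $k^3$, and let
$\cN$ be an event. Suppose that
$\PP(\cN,\ X\text{ is a union of components of }E)\le\rho^{|X|}$ for every $X$. Then
for each vertex set $Y$, vertex $i$, and integer $j\ge1$,
\begin{equation}
\label{eq:local}
 \PP(\cN,\ |E\cap Y|\ge j)\le\binom{|Y|}j\eps_k^j,\qquad
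 \PP(\cN,\ \text{the component of $i$ in $E$ has size}\ge j)\le\eps_k^j .
\end{equation}
\end{lemma}

\begin{proof}
Fix a set of roots. Consider the sets of size $l$ that contain the roots and have a
root in every component. A breadth-first exploration of such a set examines at most
$k^3l$ edges, and the set is determined by which of these lead to a new vertex. So there
are at most $\binom{k^3l}{l}\le(ek^3)^l$ such sets. Sum $(ek^3\rho)^l$ over $l\ge j$,
taking as roots either a $j$-element subset of $Y$ or the vertex $i$.
\end{proof}

The lemma applies to the set $E$ of disagreeing mask spins in (M2), with
$\cN=\{|E|\le n/k^2\}$. Indeed, if $X$ is a union of components of $E$, then no clause
meets both $X$ and $E\setminus X$. So the bound \eqref{eq:switch} still holds, and (M3)
gives the hypothesis.

\section{Enforcing a Circuit with Random Couplings}

We now prove Theorem~\ref{thm:sparse}. Divide the inputs, and the remaining wires at
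each depth, into groups of $s^{12}$ wires. Complete the groups with unused inputs or
constant wires. There are $O(S/s^{12}+h)$ groups, which we order so that the parents of
every wire lie in earlier groups. Each group gets a \emph{register}, which stores its
wires. Each non-input group also gets a \emph{coupler}, which enforces its gates.

\subsection{Registers}

Represent each wire by $s^4$ spins, called its copies. Place on them a $2k$-regular
graph in which each set $X$ of at most half the vertices has at least $k|X|/2$ boundary
edges. Such graphs exist for large $k$~\cite{Bol88}. The tests of a register are the
products $z_iz_j$ over all $ks^{16}$ edges in its group, with the copies uniformly
random.

Apply Lemma~\ref{lem:mask} with no side information. By a gauge transformation we may
take all planted spins to be $+1$. Then $\ln Z_M$ is a function of $O(s^{16})$
independent signs $\xi_a$, each of which changes it by at most $2\beta$. McDiarmid's
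inequality gives (H1), and (H2) is trivial.

Flipping all copies of a wire preserves every clause of the register. For two
configurations, the \emph{orientation} of a wire is the sign of their inner product on
its copies. This is never zero, because $s$ is odd. To \emph{align} one configuration
with another is to flip its wires so that all orientations become $+1$.

\begin{lemma}
\label{lem:register}
Let $z$ be the planted configuration of a register. Draw an independent posterior
sample given $J^+$, align it with $z$, and let $E$ be the set of spins where they
disagree. Then \eqref{eq:local} holds for an event $\cN$ whose complement is negligible.
\end{lemma}

\begin{proof}
Let $\cN$ be the event in (M2). Suppose that $\cN$ holds and that $X$ is a union of
components of $E$, consisting of mask spins $X_1$ and copies $X_2$. Then $X_2$ contains
fewer than half the copies of each wire. The number of clauses that have odd
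intersection with $X$ is at least
\[
 k|X_1|/6+\big(k|X_2|/2-|X_1|\big)\ge k|X|/7.
\]
The aligned sample has the posterior law conditioned on being aligned with $z$. Flipping
$X$ back is injective and preserves alignment. The ratio of the weights before and after
is $\prod e^{-2\beta\xi_a}$ over the clauses just counted. Taking square roots, as after
\eqref{eq:switch}, bounds the probability by $(\sech\beta)^{k|X|/7}$.
\end{proof}

Several couplers will read the same register. We need their readings to be almost
independent once the values of the wires are fixed. Let $R$ be the largest integer with
$k^{3(R+1)}\le s^2$, so that balls of radius $R$ have at most $s^2$ vertices. On each
wire choose three disjoint \emph{ports} of $s$ copies each, such that all port spins in
the register are at mutual distance greater than $R$.

To see that this is possible, split the copies of each wire into $3s$ parts of size at
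least $2s^2$. Haxell's theorem~\cite{Hax01} says that a graph of maximum degree $D$,
partitioned into parts of size at least $2D$, has an independent set meeting every part.
Apply it to the graph joining copies at distance at most $R$.

\begin{lemma}
\label{lem:ports}
Let $\hat z$ be an independent posterior sample of a register given $J^+$. Let $o$ be the
vector of orientations of $z$ and $\hat z$, and put $\cO=(J^+,\hat z,o)$. For disjoint
sets $P,P'$ of port spins,
\[
 I(z|_P;z|_{P'}\mid\cO)=O(|P|s^{-15}).
\]
\end{lemma}

\begin{proof}
By the chain rule, it suffices to bound the conditional information between one port
spin $z_i$ and all the others. Let $f(z)$ be the conditional mean of $z_i$ given those
others and $\cO$. The binary entropy is $\frac12$-H\"older, so this information is
$O\big((\EE\operatorname{Var}(f\mid\cO))^{1/4}\big)$. If $z'$ is a conditionally
independent copy of $z$ given $\cO$, then
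\begin{equation}
\label{eq:var}
 \EE\operatorname{Var}(f\mid\cO)=\tfrac12\EE\big[(z_i-z'_i)(f(z)-f(z'))\big].
\end{equation}
We can generate $z'$ by drawing an independent posterior sample given $J^+$ and flipping
its wires to give it orientation $o$ relative to $\hat z$.

Let $\cG$ be the event that, on each wire, fewer than half the copies have $z$ or $z'$
different from $o\hat z$. Lemma~\ref{lem:register} shows that $\cG^c$ is negligible. On
$\cG$, the configuration $z'$ is aligned with $z$, so that lemma also applies to their
disagreement set.

Suppose that $\cG$ holds and that $i$ lies in a disagreement component of size at most
$R$. Exchange $z$ and $z'$ on this component. This preserves the product of their
weights, the disagreement set, and the event $\cG$. In particular it preserves both
orientations. It changes no other port spin, so it reverses the sign of the integrand in
\eqref{eq:var}. These terms therefore cancel. What remains is at most $2\eps_k^R$ plus a
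negligible quantity. Since $\eps_k\le k^{-90}$, this is $O(s^{-60})$.
\end{proof}

\subsection{Couplers}

Each wire uses one port for its own gate and one for each wire that it feeds. For a
non-input wire and $l\in[s]$, form the test that multiplies the $l$th spin of its own
port by the $l$th spins of the ports that its parents assign to it. A group has $s^{13}$
such tests.

The \emph{context} of the group consists of its own register and the registers of its
parents. It has $O(s^{12})$ registers and $O(s^{28})$ clauses. Let $W'$ be the signs
$J^+$ of these registers. Let $W$ consist of $W'$ and the values $Y$ of all their port
spins that are used by couplers of earlier groups. None of these spins belongs to the
group's own register.

\begin{lemma}
These tests, with side information $W$ and $W'$, satisfy (H1) and (H2).
\end{lemma}

\begin{proof}
For (H1), again take all planted spins to be $+1$. Then $\ln Z_M$ is a function of the
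independent noise in the coupler and in the registers of its context. Given $W$ or $W'$,
the registers are independent Gibbs measures, with some spins pinned in the case of $W$.

Suppose the coupler uses $p$ ports of a given register. One noise sign in that register
changes its Gibbs measure by a factor of at most $e^{4\beta}$, and so changes $\ln Z_M$ by
at most $4\beta$. On the other hand, the register enters at most $ps$ test clauses.
Replacing all its noise therefore changes $\ln Z_M$ by at most $2\beta ps$.

Expose the registers one at a time. By these two bounds, the martingale increment for
this register is sub-Gaussian with variance proxy
\[
 O\big(\min(s^{16},p^2s^2)\big)=O(ps^9).
\]
The values of $p$ sum to at most $3s^{12}$, and the coupler's own noise contributes
$O(s^{13})$. The total proxy is $O(s^{21})=O(g^2/s)$, which gives (H1).

For (H2), let $\cO$ collect the variables of Lemma~\ref{lem:ports} for all parent
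registers. Flip one parent wire, together with the wires of the present group whose gates
read it an odd number of times. This preserves $t$ and the posterior given $W'$, and it
reverses one orientation in $\cO$. Hence $t$ and $\cO$ are independent given $W'$. Since
the registers are independent, Lemma~\ref{lem:ports} gives
\[
 I(t;Y\mid W')\le I(t;Y\mid W',\cO)=O(s^{13}\cdot s^{-15}).\qedhere
\]
\end{proof}

The coupler is the masked system that Lemma~\ref{lem:mask} provides for these tests.

\begin{lemma}[The gates are enforced]
\label{lem:gates}
In the planted model of all registers and couplers, let $\hat z$ be a conditionally
independent copy of $z$ given all their signs $J^+$. Let $o$ be the vector of orientations
of $z$ and $\hat z$. With probability $1-o(1)$, the vector $o$ satisfies every gate of the
circuit. For each copy $i$ of each wire $j$, we have
$\PP(z_i\hat z_i\ne o_j)\le2\eps_k+o(1)$.
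\end{lemma}

\begin{proof}
For each register, draw a reference sample from the posterior given its own $J^+$. For
each coupler, draw reference mask spins from the posterior given its own $J^+$ and $W'$.
Both $z$ and $\hat z$ have the planted law jointly with the signs. So \eqref{eq:local}
applies to the disagreements of each with each reference, after alignment in the case of
a register.

Except with negligible probability, both disagreement sets of a register occupy less than
a quarter of every wire. In that case $z_i\hat z_i=o_j$ at every copy $i$ of wire $j$
outside these two sets. This proves the second claim.

Now fix a gate. Its $s$ test clauses are disjoint and contain at most $(k+3)s$ spins. They
involve at most three registers and one coupler, hence at most eight disagreement sets. By
\eqref{eq:local}, each set contains fewer than $\theta s/100$ of these spins, except with
negligible probability. If $o$ violates the gate, then $z_a=-\hat z_a$ for every test
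clause that avoids all eight sets. This forces
\[
 \sum_aJ_a(z_a+\hat z_a)<\theta s/5,
\]
where the sum is over the $s$ test clauses. But by Hoeffding's inequality, both
$\sum_aJ_az_a$ and $\sum_aJ_a\hat z_a$ exceed $\theta s/2$, except with negligible
probability. A union bound finishes the proof, since $s\ge(\ln S)^2$.
\end{proof}

\subsection{The Decoder and the Reduction (Proof of Theorem~\ref{thm:sparse})}

The matrix $B$ consists of the non-withheld clauses of all registers and couplers,
together with $B_0$. In $B_0$, each terminal is replaced by one fixed copy of that wire.
The bounds on $N$ and on the sparsity are immediate. The number of withheld clauses is
\[
 F_0=O\big(g(S/s^{12}+h)\big)=O(S/s+hs^{11}).
\]
To construct a register or coupler, enumerate the layouts, prefixes and withheld sets of
the permitted size. Among those that satisfy (M3), choose one that minimizes the sum of
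the errors in (M1) and (M2). These errors can be computed exactly by summing over the
context. The expanders and ports can also be found by exhaustive search. All of this takes
time $e^{O(s^{28})}$ per group.

\begin{proof}[Proof of (a)]
Let $d\in\ker B^T$. We decode $d$ in three stages.

First consider its restriction to $B_0$. For any input $u$, give each copy the value of
its wire on that input, and set all mask spins to $+1$. Every register and coupler clause
then has value $1$. Hence the restriction lies in the dual code of the wired system, and
the given decoder recovers it.

Next decode the couplers in reverse order. For a given coupler, consider the submatrix
formed by its clauses and those of its context, with the columns of the spins in $Y$
removed. Any other clause that contains one of the remaining spins belongs to $B_0$ or to
a later coupler. Its bit is already known. So we know the syndrome of $d$ for this
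submatrix.

By (M1), the coupler's planted signs are almost uniform given $Y$ and the signs of its
context. Conditioning on $Y$ is equivalent, by a gauge transformation, to removing those
columns. Lemma~\ref{lem:dual}(a) therefore recovers the coupler's bits with negligible
error, using $e^{O(s^{28})}$ gates.

Finally, the syndrome of each register is now known. Its bits are recovered in the same
way from (M1) and Lemma~\ref{lem:dual}(a).

The qubits of a register are used more than once. To allow this, apply each measurement
circuit coherently, copy its answer, and undo the circuit. An answer that is correct
except with negligible probability disturbs the state negligibly. The total error is
$o(1)$, and Theorem~\ref{thm:dqi} applies.
\end{proof}

\begin{proof}[Proof of (b)]
Write $J=(J^0,J^1)$, where $J^0$ belongs to $B_0$ and $J^1$ to the other clauses of $B$.
On input $v$, the reduction proceeds as follows.
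\begin{enumerate}
\item Draw $(\hat z,J^1)$ from the planted model of the registers and couplers. Extend
$\hat z$ by $+1$ on the free spins.
\item Set $J^0_a=v_a\hat z_a$, and run the sampler on $J$ to obtain $z$.
\item Output the orientations $u$ of $z$ and $\hat z$ on the input wires.
\end{enumerate}
Since $v$ is uniform, $J^0$ is uniform and independent of $(\hat z,J^1)$. So, given
$(J,z)$, the law of $\hat z$ is the planted posterior $\PP(\cdot\mid J^1)$. By part (a) and
Lemma~\ref{lem:dual}(b), the planted law of $J$ is within $o(1)$ of uniform. Consequently
the law of $(J,z)$ in the reduction is within $\frac14+o(1)$ of the planted law.

Define an ideal experiment as follows. Draw $(J,z)$ from the planted law. Draw the
withheld signs $L$ from $z$ by the planted rule. Draw $\hat z$ from
$\PP(\cdot\mid J^1,L)$. Set $v_a=J^0_a\hat z_a$, and define $u$ as in the reduction. Let
$\PP_*$ be the resulting law of $(u,v)$.

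Under the planted law, the event $\cG=\{\PP(L\mid J^1)\ge2^{-F_0}/100\}$ has probability at
least $0.99$. On $\cG$,
\[
 \PP(\hat z\mid J^1)\ge\PP(L\mid J^1)\,\PP(\hat z\mid J^1,L)
 \ge\frac{2^{-F_0}}{100}\,\PP(\hat z\mid J^1,L).
\]
In the reduction, generate $L$ from the sampler's output $z$ by the planted rule, purely
for the analysis. Apply the last inequality, and then replace the law of $(J,z)$ by the
planted law. This gives
\[
 \EE f\ge\frac{2^{-F_0}}{100}\Big(\EE_*f-0.01-\frac14-o(1)\Big),
\]
which implies \eqref{eq:dominate}.

It remains to check that $\PP_*$ is $\eps$-planted. On each terminal $i$, put
$e_i=z_i\hat z_i\,c(u)_i$. Then $v_a=\xi_aw_a$, where $w=(c(u)e,y)$ and $y$ is the vector
of free spins. Both $y$ and the noise on $B_0$ are independent of $(u,e)$.
Lemma~\ref{lem:gates} gives $\PP(e_i=-1)\le2\eps_k+o(1)\le\eps$.

Finally, fix an input $u'$ and multiply each copy in $z$ by the value of its wire on $u'$.
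This preserves the joint law of $(z,J^1,L,\hat z)$. It fixes $e$ and sends $u$ to $uu'$.
Hence $u$ is uniform and independent of $e$.
\end{proof}

\section{From Polynomial Intersection to Spin Glasses}

\subsection{Common Ingredients}

\paragraph{Circuits.}
The transform of~\cite{LCH14} evaluates a polynomial at all points of $\FF_q$, from its
coefficients in a basis whose $i$th element has degree $i$. It uses $O(q\log q)$ additions
and multiplications by constants, in depth $O(\log q)$. These operations are
$\FF_2$-linear. Thus, for every $K\le q$, a circuit of size $q\polylog q$ and depth
$\polylog q$ computes the evaluations of the polynomials of degree less than $K$, with
inputs corresponding bijectively to polynomials. The dual Reed--Solomon code can be decoded
from $K/2$ errors in polynomial time.

\paragraph{Weak clauses.}
A \emph{chain} of length $\ell$ attached to a product $p$ of spins consists of new free
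spins $y_1,\dots,y_{\ell-1}$ and the clauses
\[
 py_1,\quad y_1y_2,\quad\dots,\quad y_{\ell-2}y_{\ell-1},\quad y_{\ell-1}.
\]
The product of its planted signs is $p$ times a sign of mean $\tau=\theta^\ell$. A dual
codeword is constant along the chain, and the two possible states of its qubits have inner
product $\tau$. The Helstrom measurement finds the common bit with error probability
$(1-\sqrt{1-\tau^2})/2\le\tau^2/2$. We will have $\ell=O(\log q)$, so it takes $\poly(q)$
gates.

\paragraph{Repetition.}
Suppose that, for every set $\cB$ of instances, an algorithm satisfies
\begin{equation}
\label{eq:spread}
 \PP(\text{success, and the instance is in }\cB)\ge p\,(\PP(\cB)-0.3).
\end{equation}
Let $\cB$ be the set of instances on which it succeeds with probability below $p/10$. Then
\eqref{eq:spread} gives $\PP(\cB)\le0.4$. Since agreement is easy to check, $O(1/p)$
repetitions solve the problem with probability at least $1/2$.

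\subsection{Random Hyperplanes (Proof of Theorem~\ref{thm:trace})}

The input of the circuit is a polynomial $P$ of degree less than $K=\lfloor q/b^4\rfloor$.
The terminals are the signs $(-1)^{\Tr P(\alpha)}$. Attach to each a chain with
$\theta/(2b^2)\le\tau\le1/(2b^2)$.

The chain bits of a dual codeword satisfy $\Tr\sum_\alpha d_\alpha P(\alpha)=0$ for every
$P$. By scaling $P$, they lie in the dual Reed--Solomon code. The Helstrom measurements
make at most $K/2$ errors with high probability. So this wired system has a decoder of
polynomial size.

Let $C$ be as in Conjecture~\ref{conj:trace}. Apply Theorem~\ref{thm:sparse} with
$\eps=1/400$, and with $s=\polylog q$ large enough that $F=o(q/b^C)$. This gives the stated
size, construction time and quantum running time.

Given an instance $(V_\alpha)$, choose $v$ uniformly subject to having product $V_\alpha$
along chain $\alpha$. Then $v$ is uniform. Under an $\eps$-planted law,
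\[
 V_\alpha=(-1)^{\Tr P(\alpha)}e_\alpha\chi_\alpha,
\]
where the $\chi_\alpha$ are independent signs of mean $\tau$. By Markov's inequality, with
probability at least $0.99$ at most a quarter of the $e_\alpha$ are negative. In that case
$P$ has agreement at least $\frac12+\tau/5\ge\frac12+b^{-5/2}$ with high probability.

Moreover, $v$ is within $o(1)$ of uniform under this law. Indeed, given $e$, it is a fixed
shift of the planted signs of the wired system, to which Lemma~\ref{lem:dual}(b) applies.
Therefore \eqref{eq:dominate} gives \eqref{eq:spread} with $p=2^{-F}$. A sampler running in
time $\exp(q/(2b^C))$ would contradict the conjecture. \qed

\subsection{Random Sets (Proof of Theorem~\ref{thm:sets})}

A random instance now has $q^2$ bits, which is far more than its hardness exponent. We
therefore keep the circuit small, and distribute its outputs to the $q^2$ weak clauses
through ordinary noisy trees.

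Put $r=\lceil1/\kappa\rceil$ and $m=\lceil2r/\kappa\rceil$. Choose $\beta_0$ so that
$\theta^m\ge2^{-\kappa/5}$ whenever $\beta\ge\beta_0$. Let
\[
 K_1=\lfloor q^{1-2\kappa}\rfloor,\qquad K_2=\lfloor q^{1-4\kappa}\rfloor,\qquad
 \eps=\frac1{400m}.
\]

\paragraph{The wired system.}
The input is a tuple of polynomials $P_1,\dots,P_r$, with $\deg P_1<K_1$ and $\deg P_j<K_2$
for $j\ge2$. For $\alpha\in\FF_q$ and $a\in\FF_q^\times$, put
\[
 \Lambda_{\alpha,a}=\Tr\sum_{j=1}^ra^{2j-1}P_j(\alpha).
\]
Split the $rb$ bits of $(P_1(\alpha),\dots,P_r(\alpha))$ into $m$ chunks of at most
$\kappa b$ bits. For each $\alpha$, each chunk, and each linear functional on that chunk,
create a terminal that carries the value of the functional. There are $O(q^{1+\kappa})$
terminals. The circuit has size $q^{1+\kappa}\polylog q$ and depth $\polylog q$.

Make each terminal the root of a complete binary tree of free spins, of depth $b$, with a
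two-spin clause on every edge. Index its leaves by $\FF_q$. The sign
$(-1)^{\Lambda_{\alpha,a}}$ is a product of $m$ terminals, one for each chunk. Attach a
chain to the product of the $a$th leaves of their trees. Choose the length of the chains so
that
\[
 \lambda:=\tau\sqrt q\in\big[\theta q^{-\kappa}/2,\;q^{-\kappa}/2\big].
\]
This system is $O(1)$-sparse and has between $q^2$ and $O(q^{2+\kappa})$ free spins.

\paragraph{Its decoder.}
In a dual codeword, the chain bits $d_{\alpha,a}$ determine the tree bits by parity. For
each $j$, the vector $(\sum_ad_{\alpha,a}a^{2j-1})_\alpha$ is orthogonal to the evaluations
of all admissible $P_j$.

Measure all the chains. Let $E_\alpha$ be the set of $a$ for which the bit $d_{\alpha,a}$
is measured incorrectly. The errors are independent and $\EE|E_\alpha|\le q^{-2\kappa}/8$.
So, with high probability, at most $K_1/2$ of the sets $E_\alpha$ are nonempty, at most
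$K_2/2$ have two or more elements, and none has more than $r$ elements.

Write $\pi_j(\alpha)=\sum_{a\in E_\alpha}a^{2j-1}$. Reed--Solomon decoding finds $\pi_1$.
For $j\ge2$, the vector $\pi_j-\pi_1^{2j-1}$ vanishes wherever $|E_\alpha|\le1$, so
Reed--Solomon decoding finds it too. Binary BCH decoding then recovers each $E_\alpha$ from
its $r$ odd power sums. This is a decoder of polynomial size.

Apply Theorem~\ref{thm:sparse} with $s=\Theta(q^{6\kappa})$. For large $q$ we get
$q^2\le N\le q^{2+2\kappa}$ and $F\le q^{1-4\kappa}$. The construction and DQI both take
time $\exp(O(q^{168\kappa}))\le\exp(N^{100\kappa})$. This proves (a).

\paragraph{Embedding an instance.}
Given the sets $A_\alpha$, let $G_\alpha(x)$ be positive on $A_\alpha$ and negative
elsewhere, with independent half-normal absolute values. These variables are independent
standard Gaussians. So are their Fourier coefficients
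\[
 \widehat G_\alpha(a)=q^{-1/2}\sum_xG_\alpha(x)(-1)^{\Tr(ax)}.
\]
Polynomially many bits of precision make the rounding error smaller than $2^{-q}$ in total
variation, so we ignore it.

Guess uniformly random polynomials $Q_2,\dots,Q_r$ of degree less than $K_2$. For a sign
vector $v$, let $V_{\alpha,a}$ be its product over the chain $(\alpha,a)$ and over the $m$
tree paths that lead to this chain. Choose $v$ uniformly subject to
\[
 V_{\alpha,a}=\sgn\widehat G_\alpha(a)\cdot(-1)^{\Tr\sum_{j\ge2}a^{2j-1}Q_j(\alpha)}
 \qquad(a\ne0).
\]
The chains are disjoint, so $v$ is uniform and independent of the guess. Run the reduction
of Theorem~\ref{thm:sparse}(b) to get $u=(P_1,\dots,P_r)$, and output $P_1$.

The event that $Q_j=P_j$ for all $j\ge2$ has probability $q^{-(r-1)K_2}$ and is independent
of $(u,v)$. Condition on this event and on $(u,v)$. The signs of the coefficients
$\widehat G_\alpha(a)$ with $a\ne0$ are then fixed. Their absolute values, and the
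coefficients $\widehat G_\alpha(0)$, keep their original independent laws.

For a set $\cB$ of instances, let $f(u,v)$ be the conditional probability that $P_1$ meets
the target and that the instance lies in $\cB$. We claim that
\begin{equation}
\label{eq:claim}
 \EE_*f\ge\PP(\cB)-0.01-o(1).
\end{equation}
Under an $\eps$-planted law, the fixed signs are
\begin{equation}
\label{eq:signs}
 \sgn\widehat G_\alpha(a)=(-1)^{\Tr(aP_1(\alpha))}\,
 \eta_{\alpha,a}\,\zeta_{\alpha,a}\,\chi_{\alpha,a}.
\end{equation}
Here $\eta_{\alpha,a}$ is a product of $m$ terminal errors. The tree noise
$\zeta_{\alpha,a}$ has mean $\theta^{mb}\ge q^{-\kappa/5}$ and is independent for different
$\alpha$. The chain noise $\chi_{\alpha,a}$ is i.i.d.\ with mean $\tau$. The four objects
$P_1,\eta,\zeta,\chi$ are independent. We now verify the two facts that give
\eqref{eq:claim}.

\paragraph{The planted polynomial meets the target.}
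By Markov's inequality, the average of $\eta$ is at least $1/2$ with probability at least
$0.99$. Put $\nu_\alpha=q^{-1}\sum_{a\ne0}\eta_{\alpha,a}\zeta_{\alpha,a}$. On this event,
Hoeffding's inequality over $\alpha$ shows that the average of the $\nu_\alpha$ is at least
$q^{-\kappa/5}/4$ with high probability.

Now condition on $P_1,\eta,\zeta$. By Fourier inversion,
\[
 G_\alpha(P_1(\alpha))=q^{-1/2}\Big(\widehat G_\alpha(0)
 +\sum_{a\ne0}\eta_{\alpha,a}\zeta_{\alpha,a}\chi_{\alpha,a}|\widehat G_\alpha(a)|\Big).
\]
This is a sum of independent terms, with mean $\sqrt{2/\pi}\,\lambda\nu_\alpha$ and variance
$1-O(\tau^2)$. The Berry--Esseen theorem gives
\[
 \PP\big(P_1(\alpha)\in A_\alpha\mid P_1,\eta,\zeta\big)
 =\frac12+\frac{\lambda\nu_\alpha}\pi+O(\lambda^3+q^{-1/2}).
\]
These events are conditionally independent. So, with probability $0.99-o(1)$, the agreement
is at least
\[
 \frac12+\Omega(q^{-6\kappa/5})-O(q^{-3\kappa}+q^{-1/3})\ge\frac12+q^{-5\kappa/4}.
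\]

\paragraph{The planted instance is almost uniform.}
Condition on $\eta$ and $\zeta$. The density of the signs \eqref{eq:signs} with respect to
uniform signs has second moment
\[
 \EE_P\prod_\alpha\prod_{a\ne0}\big(1+\tau^2(-1)^{\Tr(aP(\alpha))}\big)
 \le\EE_P\,e^{\lambda^2\mathcal Z(P)}.
\]
Here $P$ is uniform of degree less than $K_1$, and $\mathcal Z(P)$ is its number of zeros.
The values of $P$ at any $K_1$ points are independent. Hence
$\EE\binom{\mathcal Z(P)}j=\binom qjq^{-\min(j,K_1)}$, and the second moment is at most
\[
 \exp(e^{\lambda^2}-1)+q^{-K_1}e^{\lambda^2q}=1+o(1).
\]
The signs are therefore within $o(1)$ of uniform, and so is the instance generated from
them. This proves \eqref{eq:claim}.

\paragraph{Conclusion.}
Combining \eqref{eq:claim} with \eqref{eq:dominate} gives \eqref{eq:spread} with
\[
 p=2^{-F}q^{-(r-1)K_2}=\exp\big(-O(q^{1-4\kappa}\log q)\big).
\]
Repetition proves (b); the time to construct $B_q$ is of lower order. Finally,
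$N^{0.49}\le q^{0.981}$. So a sampler running in time $\exp(N^{0.49})$ would solve the
problem in Conjecture~\ref{conj:sets} in time less than $\exp(q^{1-3\kappa})$. \qed

\end{document}
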